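# The Duality Gap along the Log-exponential Trajectory Determines a Generic Linear Program of Given Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the classical central path the duality gap depends on a linear program only through its number of variables. We ask what the gap reveals on the log-exponential trajectory of a strictly feasible program in Karmarkar form with nonconstant objective. Let $1\le m\le N-2$. For $m\times N$ constraint matrices outside a closed null set, and for every objective, the gap function determines the program among all programs with at most $N$ variables, up to the order of the variables and an additive constant in the objective. Without any genericity assumption, we characterize the pairs of programs with the same gap function. Neither the exceptional set nor the bound on the number of variables can be dropped. The proofs use the Ax–Schanuel theorem and give uniqueness from exact values, not an algorithm.

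**Keywords:** Ax–Schanuel theorem, duality gap, entropic regularization, inverse problem, linear programming, log-exponential function

## 1. Introduction

Interior point methods replace the complementarity equation of a linear program by a perturbed equation, and measure their progress by the duality gap. Consider the Karmarkar pair

$$\min\{c^Tx \mid x\in P\},\qquad \max\{y_0\mid A^Ty+y_0e+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times N}$ has columns $A_i$, $e$ is the vector of ones, and

$$P=\{x\ge0\mid Ax=0,\ e^Tx=1\},\qquad L=\{v\mid Av=0,\ e^Tv=0\}.$$

We call $A$ *admissible* if it has rank $m$, $P$ contains a positive point, and $d=\dim L=N-m-1$ is positive. A *program* is a pair $(A,c)$ with $A$ admissible and $c^Tx$ nonconstant on $P$. Two programs are *equivalent* if, after a permutation of the variables, they have the same feasible set and their objectives differ by a constant on it.

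On the classical central path $x_is_i=t$, so the gap is $Nt$ whatever the data are. Sun and Zhang (2003) studied instead the log-exponential trajectory, given by

$$x\in P,\qquad A^Ty+y_0e+s=c,\qquad s=-t\log x,\qquad t>0. \tag{1}$$

Here $y$ minimizes $\Phi_t(y)=t\log\sum_i\exp((A_i^Ty-c_i)/t)$, and $y_0=-\min\Phi_t$. The gap at the solution of (1) is

$$\gamma(t)=x^Ts=tH(x),\qquad H(x)=-\sum_i x_i\log x_i. \tag{2}$$

Sun and Zhang used this identity to bound the gap by $t\log N$. Unlike the classical gap, however, $\gamma$ depends on the data, and equivalent programs have the same $\gamma$. In this paper we ask the converse question, in the spirit of Kac (1966): *does the scalar function $\gamma$ determine the program?*

For most programs of a given size it does. If $1\le m\le N-2$ and $A$ avoids a closed null set, then for **every** $c$ any program with at most $N$ variables and the same gap function is equivalent to $(A,c)$. The exceptional set contains only a fraction $O(1/M)$ of the admissible integer matrices with entries in $[-M,M]$, for fixed $m,N$. For an arbitrary fixed matrix with no constant or proportional variables, uniqueness holds among programs of the same size for all costs outside finitely many hyperplanes. Both statements follow from a characterization of all pairs of programs with equal gap functions. No primal or dual nondegeneracy is assumed.

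The trajectory (1) is also known as the entropic or exponential penalty path; see Fang (1992). Cominetti and San Martín (1994) and Weed (2018) studied its convergence as $t\downarrow0$. The classical path is an algebraic curve (De Loera, Sturmfels and Vinzant (2012)). Sturmfels, Telen, Vialard and von Renesse (2024) showed that the entropic path is algebraic for integer $A$ and $c$, and noted that this fails for irrational costs. Theorem 1 below finds the dimension of its Zariski closure for all real data.

Two inverse results are close to ours. González-Sanz, Groppe and Munk (2023, 2024) identify transport costs from optimal values and related observations, when the marginals are known and vary over a family. Here the constraints are fixed and unknown, and only $t$ varies. O'Hara (2025) recovers a generic finite metric space from its magnitude function by reading off the exponents of a series. That argument needs generic exponents, which correspond to generic costs here. We use instead the theorem of Ax (1971), applied to two trajectories at once with an indefinite bilinear form. To our knowledge the present question has not been studied before.

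In Section 2 we describe the Zariski closure of the trajectory. In Section 3 we compare programs with the same gap and show the limits of uniqueness. Section 4 treats finitely many values of $t$, and Section 5 contains concluding remarks.

## 2. The Zariski closure of the trajectory

For positive $x$ put $\langle u,v\rangle_x=\sum_iu_iv_i/x_i$. We index the trajectory by $\beta=1/t$, denote $d/d\beta$ by a dot, and put

$$g(\beta)=\max\{H(x)-\beta c^Tx\mid x\in P\},\qquad \beta\in\mathbf R.$$

Objects belonging to a second program carry a hat.

**Lemma 1.** (a) For $u\in\mathbf R^N$, the function $H(x)+u^Tx$ has a unique maximizer on $P$. It is analytic in $u$, and is the only positive point of $P$ with $v^T\log x=v^Tu$ for all $v\in L$.

(b) Let $x(\beta)$ be the maximizer for $u=-\beta c$. Then $x(1/t)$ is the primal part of the solution of (1), $\min\Phi_t=tg(1/t)$, and

$$v^T\log x(\beta)=-\beta c^Tv,\qquad \langle\dot x(\beta),v\rangle_{x(\beta)}=-c^Tv\qquad(v\in L). \tag{3}$$

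(c) Two gap functions agree on an interval if and only if $g(\beta)-\hat g(\beta)=\kappa\beta$ on $\mathbf R$ for some constant $\kappa$. In that case they agree everywhere, $g(0)=\hat g(0)$, and $c^T\dot x=\hat c^T\dot{\hat x}$.

**Proof.** The entropy is strictly concave and has infinite inward slope wherever a coordinate vanishes. This gives uniqueness, positivity and the optimality condition. Its Hessian is $-\langle\cdot,\cdot\rangle_x$, so the implicit function theorem gives analyticity.

The system (1) says that $\log x+c/t$ is orthogonal to $L$, and (2) gives $y_0=-tg(1/t)$. This proves (b). Finally, $\dot g=-c^Tx(\beta)$, so

$$\beta\gamma(1/\beta)=H(x(\beta))=g-\beta\dot g.$$

The solutions of $f=\beta\dot f$ on an interval of positive numbers are $f=\kappa\beta$, and (c) follows by analyticity. □

In particular, the smoothed value $\min\Phi_t$, as a function of $t$, determines the gap function.

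Let $z(\beta)$, $\beta\in\mathbf R$, be an analytic curve in $\mathbf R^\ell$. The polynomials vanishing on it form a prime ideal, whose real zero set $Z$ is the Zariski closure of the curve. The dimension of $Z$ is the transcendence degree over $\mathbf R$ of the functions $z_1,\dots,z_\ell$. Let $\mathcal T_\beta$ be the common kernel at $z(\beta)$ of the differentials of these polynomials. Then $\dim\mathcal T_\beta\ge\dim Z$. If equality holds, $Z$ is near $z(\beta)$ an analytic manifold of that dimension (Bochnak, Coste and Roy (1998), Section 3.3).

We use the following case of the Ax–Schanuel theorem (Ax (1971), Theorem 3). *If $f_1,\dots,f_\rho$, $\rho\ge1$, are real analytic functions of one variable that vanish at $0$ and are linearly independent over $\mathbf Q$, then $f_1,\dots,f_\rho,\exp f_1,\dots,\exp f_\rho$ have transcendence degree at least $\rho+1$ over $\mathbf R$.* Its standard use is to show that unexpected algebraic relations come from monomials. The next lemma is the form of this principle that we need. A subspace is called *rational* if it is spanned by integer vectors.

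**Lemma 2.** Let $z(\beta)$ be a positive analytic curve in $z(0)+E$, where $E\subset\mathbf R^\ell$ is a subspace, and let $\sigma_i\in\{1,-1\}$. Suppose that for every $\beta$ the form

$$Q_\beta(u,w)=\sum_i\sigma_iu_iw_i/z_i(\beta)$$

is nondegenerate on $E$, and that $Q_\beta(\dot z(\beta),\cdot)$ is a nonzero linear form $\lambda$ on $E$ independent of $\beta$. Let $R$ be the real span of the integer vectors $k$ for which $\prod_iz_i(\beta)^{\sigma_ik_i}$ is constant, and let $V=R\cap E$. Then:

(a) $\sum_i\sigma_iw_i\log(z_i/z_i(0))=0$ for all $w\in R$ and all positive $z\in Z$;

(b) $V\subset\ker\lambda$ and $\dim Z=\dim E-\dim V$;

(c) for every $\beta$, $\mathcal T_\beta$ is the $Q_\beta$-orthogonal complement of $V$ in $E$.

**Proof.** A constant monomial gives a binomial that vanishes on $Z$. This proves (a). Differentiating these binomials and the linear equations of $z(0)+E$ shows that $\mathcal T_\beta$ lies in the complement named in (c). Hence

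$$\dim Z\le\dim\mathcal T_\beta\le\dim E-\dim V. \tag{4}$$

Put $f_i=\sigma_i\log(z_i(\beta)/z_i(0))$. For $w\in E$ the derivative of $w^Tf$ is $\lambda(w)$. Thus $V\subset\ker\lambda$, and $w^Tf=0$ for all $w\in R+\ker\lambda$.

The $\mathbf Q$-span of the $f_i$ has dimension $\rho=\ell-\dim R$, which is positive because $\lambda\ne0$. Since $R\cap\ker\lambda=V$, their real span, and hence their transcendence degree, is at most

$$\ell-\dim(R+\ker\lambda)=\rho+1-\dim E+\dim V.$$

By Ax's theorem the $f_i$ and $z_i$ together have transcendence degree at least $\rho+1$. Therefore $\dim Z\ge\dim E-\dim V$, and equality holds throughout (4). □

By (3), Lemma 2 applies to $x(\beta)$ with $E=L$, $\sigma_i=1$ and $\lambda(v)=-c^Tv$. From now on $Z$, $R$ and $V=R\cap L$ refer to this curve. We write $x^0=x(0)$ and $r=d-\dim V$. The program is called *dense* if $V=0$, that is, if $Z$ is the affine hull of $P$.

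We shall use two conditions on an admissible matrix.

(G1) On every rational subspace $S\subset\mathbf R^N$, $A$ has rank $\min\{m,\dim S\}$.

(G2) $\sum_{i\in I}x_i^0A_i\ne0$ for every nonempty proper subset $I$ of the indices.

Neither involves $c$, since $x^0$ is the maximizer of $H$ on $P$.

**Theorem 1.** For every program, $\dim Z=r\ge1$ and $c$ is orthogonal to $V$. Moreover:

(a) For each admissible $A$, the costs for which $(A,c)$ is not dense lie in a countable union of hyperplanes.

(b) If $L$ has a rational basis $v^1,\dots,v^d$, then $r$ is the dimension of the $\mathbf Q$-span of $c^Tv^1,\dots,c^Tv^d$.

(c) If $1\le m\le N-2$, almost every admissible $A$ satisfies (G1) and (G2). For such $A$, every program $(A,c)$ is dense.

**Proof.** The first assertion is Lemma 2(b). Part (a) follows because there are only countably many rational subspaces $R$. In (b), $V$ is a rational subspace of $L\cap c^\perp$. By (3) it contains every integer vector of $L\cap c^\perp$, so it is their span.

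We turn to (c). Condition (G1) excludes countably many proper algebraic sets. Suppose that (G1) holds and (G2) fails for $I$, and let $J$ be the complement of $I$. Then (G2) also fails for $J$. Any $m$ columns are independent by (G1), so both submatrices $A_I$ and $A_J$ have more than $m$ columns and rank $m$.

The point $x^0$ is proportional to $\exp(A^Ty)$ for some $y$. This $y$ is the unique critical point of each of the strictly convex functions

$$\sum_{i\in I}\exp(A_i^Ty),\qquad\sum_{i\in J}\exp(A_i^Ty).$$

It is nonzero, since $\sum_{i\in I}A_i\ne0$ by (G1). Multiplying $A_I$ by $\tau>0$ divides the first critical point by $\tau$ and leaves the second unchanged. Thus on each ray $(\tau A_I,A_J)$ the failure occurs for at most one $\tau$. By Fubini's theorem in polar coordinates, (G2) holds almost everywhere.

Now assume (G1) and (G2), and suppose that $V\ne0$. The space $R_0=R\cap e^\perp$ is rational, and $V$ is the kernel of $A$ on $R_0$. By (G1), $\dim V=\dim R_0-m$. Hence $U=R_0^\perp$ has dimension $r+1\ge2$, and it contains $e$.

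By Lemma 2(a), $\log x-\log x^0\in U$ whenever $x$ is a positive multiple of a positive point of $Z$. Near $x^0$, the set $Z$ is an $r$-dimensional manifold in the hyperplane $e^Tx=1$. By invariance of domain, these vectors $\log x-\log x^0$ therefore cover an open subset of $U$. Since $Ax=0$, we have

$$\sum_ix_i^0\exp(u_i)A_i=0$$

on this open set, and by analyticity for all $u\in U$. Take $u\in U$ not proportional to $e$, replace it by $\tau u$, and let $\tau\to\infty$. The dominant terms violate (G2) for the set of indices at which $u_i$ is largest. Thus $V=0$. □

## 3. Programs with the same duality gap

Let $\bar P$ be the image of $P$ in $\mathbf R^N/V$. It is a polytope of dimension $r$. By Theorem 1 the objective induces a linear function $\bar c$ on it. Put

$$\bar H(\xi)=\max\{H(x)\mid x\in P,\ x\text{ projects to }\xi\}.$$

We call $(\bar P,\bar H,\bar c)$ the *core* of the program. The core of a dense program is $(P,H,c)$ itself. The next theorem shows that the core is exactly the information carried by the gap.

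**Theorem 2.** Two programs, of any sizes, have the same gap function if and only if there is an affine bijection between their core polytopes that preserves $\bar H$ and changes $\bar c$ by a constant.

**Proof.** Since $g(\beta)=\max_{\bar P}(\bar H-\beta\bar c)$, sufficiency follows from Lemma 1(c).

Suppose that the gaps agree. Apply Lemma 2 to the joint curve $z(\beta)=(x(\beta),\hat x(\beta))$, with $E=L\oplus\hat L$, sign $+1$ on the first block and sign $-1$ on the second. The form $Q_\beta$ is the direct sum of a positive definite and a negative definite form, and by (3)

$$\lambda(v,\hat v)=-c^Tv+\hat c^T\hat v.$$

Denote the resulting objects by $Z_*$, $R_*$, $V_*$ and $\mathcal T_\beta$.

*Step 1: the tangent spaces are isotropic.* By Lemma 1(c), $\lambda(z-z(0))$ vanishes on the curve. Hence $\mathcal T_\beta\subset\ker\lambda$, which says that $\dot z(\beta)$ is $Q_\beta$-orthogonal to $\mathcal T_\beta$. By Lemma 2(c) and nondegeneracy, $\dot z(\beta)\in V_*$ for every $\beta$. As $V_*$ does not depend on $\beta$,

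$$Z_*\subset z(0)+V_*. \tag{5}$$

In particular, $\mathcal T_0$ is contained in its own $Q_0$-orthogonal complement $V_*$. Thus

$$\langle v,v\rangle_{x^0}=\langle\hat v,\hat v\rangle_{\hat x^0}\qquad\text{for }(v,\hat v)\in\mathcal T_0,$$

and the projections of $\mathcal T_0$ to $L$ and to $\hat L$ are injective.

*Step 2: the structure of $V_*$.* Let $W$ be the tangent space of $Z$ at $x^0$. It is the $\langle\cdot,\cdot\rangle_{x^0}$-orthogonal complement of $V$ in $L$ and has dimension $r$. The first projection maps $\mathcal T_0$ into $W$, because polynomials in $x$ that vanish on $Z$ also vanish on $Z_*$. On the other hand $\dim\mathcal T_0=\dim Z_*\ge r$. So $\mathcal T_0$ maps isomorphically onto $W$, and likewise onto $\hat W$. In particular $r=\hat r$.

It follows that $V\oplus\hat V$ is $Q_0$-orthogonal to $\mathcal T_0$ and meets it only in $0$. Since $\dim V_*=d+\hat d-r$,

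$$V_*=\mathcal T_0\oplus(V\oplus\hat V). \tag{6}$$

Choose a basis $(v^j,\hat v^j)$, $j=1,\dots,r$, of $\mathcal T_0$. Let $\Pi:L\to\mathbf R^r$ be the linear map with kernel $V$ that sends $v^j$ to the $j$-th unit vector, and define $\hat\Pi$ in the same way. Then

$$V_*=\{(v,\hat v)\mid\Pi v=\hat\Pi\hat v\}.$$

Identify the two core polytopes with the images of $\pi(x)=\Pi(x-x^0)$ and $\hat\pi(\hat x)=\hat\Pi(\hat x-\hat x^0)$. Since $V_*\subset\ker\lambda$, the two objectives induce the same function on $\mathbf R^r$ up to a constant.

*Step 3: the entropies agree.* For $u\in\mathbf R^r$ put

$$G(u)=\max_{x\in P}\{H(x)+u^T\pi(x)\},$$

and define $\hat G$ similarly. By Lemma 1(a) both are analytic, and $\nabla G(u)$ is the image under $\pi$ of the maximizer.

Let $(x,\hat x)$ be a positive point of $Z_*$. Lemma 2(a), together with (3) at $\beta=0$, gives

$$v^T\log x=\hat v^T\log\hat x\qquad\text{for all }(v,\hat v)\in V_*.$$

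Put $u_j=(v^j)^T\log x=(\hat v^j)^T\log\hat x$. By (6), $v^T\log x=u^T\Pi v$ on $L$ and $\hat v^T\log\hat x=u^T\hat\Pi\hat v$ on $\hat L$. So $x$ and $\hat x$ are the maximizers for the same $u$. By (5), $\pi(x)=\hat\pi(\hat x)$, that is, $\nabla G(u)=\nabla\hat G(u)$.

The map $(x,\hat x)\mapsto u$ is continuous and injective, and $Z_*$ is an $r$-dimensional manifold near $z(0)$. Hence the gradients agree on an open set, and therefore everywhere. As $G(0)=g(0)=\hat g(0)=\hat G(0)$, we obtain $G=\hat G$.

Finally, $G$ is the conjugate of the closed convex function equal to $-\bar H$ on $\pi(P)$ and to $+\infty$ elsewhere. Taking conjugates again shows that the two core polytopes coincide, and so do their entropies. □

We call $A$ *reduced* if the functions $1,x_1,\dots,x_N$ are pairwise nonproportional on $P$.

**Theorem 3.** Let $(A,c)$ be dense, and let $(\hat A,\hat c)$ be any program with the same gap function.

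(a) There is an affine map of $\hat P$ onto $P$ under which the objectives correspond up to a constant. In particular $\hat d\ge d$.

(b) If $A$ is reduced, $\hat d\le d$ and $\hat N\le N$, the programs are equivalent.

(c) If $A$ satisfies (G1) and $\hat N\le N$, the programs are equivalent.

**Proof.** Part (a) is immediate from Theorem 2.

In (b) we have $\hat d=\hat r=d$, so both programs are dense. Theorem 2 gives an affine bijection $\psi:P\to\hat P$ with $H(\psi(x))=H(x)$. Let $p\in P$ be positive, let $v\in L$, and write $\psi(p+\tau v)=\hat p+\tau\hat v$. Differentiating twice in $\tau$ gives an identity of rational functions,

$$\sum_{i=1}^N\frac{v_i^2}{p_i+\tau v_i}=\sum_{j=1}^{\hat N}\frac{\hat v_j^2}{\hat p_j+\tau\hat v_j}. \tag{7}$$

Since $A$ is reduced, for $(p,v)$ outside a proper algebraic set the left side has $N$ distinct poles $-p_i/v_i$, with residues $v_i$. Hence $\hat N=N$, and comparison of poles and residues shows that $\hat p$ is a permutation of $p$. There are finitely many permutations, and finitely many proper affine subspaces cannot cover an open set. So $\psi$ is a single permutation of the coordinates, which proves (b).

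For (c) we verify the hypotheses of (b). By (G1), $L$ meets a rational subspace $S\subset e^\perp$ in dimension $\max\{0,\dim S-m\}$. Thus

$$\text{no proper rational subspace of }e^\perp\text{ contains }L. \tag{8}$$

In particular no $x_i$ is constant on $P$. Also by (G1), a nonzero vector in the row space of $A$ has at least $N-m+1\ge3$ nonzero entries, so no two variables are proportional. Hence $A$ is reduced.

With the notation of the preceding proof, let $R'$ be the rational space of those $(w,\hat w)\in R_*$ for which both $w$ and $\hat w$ have coordinate sum zero. It contains $V_*$.

An integer vector $(k,0)\in R'$ gives a monomial $\prod_ix_i^{k_i}$ that is constant on the trajectory, and hence on $P$ by density. On the affine hull of $P$ the $x_i$ are pairwise nonproportional irreducible polynomials, so $k=0$. Thus the second projection is injective on $R'$, and $\dim R'\le\hat N-1\le N-1$.

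The first projection of $R'$ is rational and contains $L$ by (6). By (8) it is all of $e^\perp$, which has dimension $N-1$. So the first projection is also injective. Since $0\oplus\hat V\subset R'$, we get $\hat V=0$ and $\hat d=\hat r=d$. Now (b) applies. □

The exceptional sets in Theorem 1 may be topologically dense. For example, every rational matrix with $m\ge1$ violates (G1). We next show that the exceptions to *uniqueness* form much smaller sets.

A set is *definable* if it is given by a first-order formula in the real field with exponentiation. By Wilkie (1996) this structure is o-minimal. By van den Dries and Miller (1994), every definable set is a finite union of analytic cells. We use the following properties (see van den Dries (1998)):

- A $k$-dimensional analytic cell is a connected analytic manifold that projects injectively onto some $k$ coordinates.
- Its nonempty fibers over the initial coordinates are again analytic cells.
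- Taking the closure of a definable set preserves its dimension.

By (1) and (2), $\gamma(t)$ is definable as a function of $(A,c,t)$. Equivalence of programs is also definable.

**Theorem 4.** Let $1\le m\le N-2$.

(a) There is a closed null set $\mathcal B\subset\mathbf R^{m\times N}$ with the following property. If $(A,c)$ is a program with $A\notin\mathcal B$, then every program with at most $N$ variables and the same gap function is equivalent to it. The set $\mathcal B$ contains a fraction $O(1/M)$ of the admissible integer matrices with entries in $[-M,M]$, the constant depending on $m,N$.

(b) There is a number $K(m,N)$ with the following property. For every reduced admissible $A\in\mathbf R^{m\times N}$ and every $c$ outside at most $K(m,N)$ hyperplanes depending on $A$, each $m\times N$ program with the same gap function as $(A,c)$ is equivalent to it.

**Proof.** Consider the admissible matrices for which the conclusion of (a) fails for some $c$. They form a definable set, since only finitely many sizes of the second program occur. By Theorems 1(c) and 3(c) this set is null, so its dimension is less than $mN$.

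Let $\mathcal B$ be its closure. It is a finite union of cells of dimension less than $mN$, so it is null and has $O(M^{mN-1})$ integer points in the box. The admissible matrices form a nonempty open cone, which has $\Omega(M^{mN})$ such points. This proves (a).

For (b), decompose the definable set of exceptional pairs $(A,c)$, with $A$ reduced, into $K(m,N)$ analytic cells. By Theorems 1(a) and 3(b), the fiber of a cell over a fixed $A$ is covered by countably many hyperplanes. By Baire's theorem one of them contains a relatively open part of the fiber. By analyticity and connectedness it contains the whole fiber. □

**Remark 1.** Sun and Zhang obtain $(A,c)$ by homogenizing a standard-form program and normalizing the optimal value to zero. This normalization fixes the additive constant. When Theorem 4 applies, the original feasible set and its objective gap are therefore determined up to the order of the variables and the choice of the homogenizing variable.

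Part (b) covers structured problems, including degenerate ones such as the assignment problem.

**Corollary 1.** Let $p,q\ge3$, and let $a\in\mathbf R^p$ and $b\in\mathbf R^q$ be positive probability vectors. For all cost matrices $C$ outside finitely many hyperplanes, the function

$$t\mapsto\min\Big\{\sum_{i,j}C_{ij}x_{ij}-tH(x)\ \Big|\ x\ge0\text{ has marginals }a,b\Big\}$$

on any interval determines $(a,b,C)$ among $p\times q$ problems with positive marginals. This is up to permutations of rows and columns, transposition, and adding constants to rows and columns of $C$. The conclusion holds in particular if the numbers $C_{ij}-C_{i1}-C_{1j}+C_{11}$, $i,j\ge2$, are linearly independent over $\mathbf Q$.

**Proof.** The constraints are homogenized by using $e^Tx=1$, and the displayed function is $-tg(1/t)$. This function is affine exactly when the objective is constant, so we need only compare programs.

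The space $L$ is spanned by the signed cycles of $K_{p,q}$. For any two distinct edges some 4-cycle contains the first and avoids the second, so the constraints are reduced. Theorem 4(b), or Theorems 1(b) and 3(b) in the independent case, gives equivalence by a permutation of the edges. This permutation preserves $L$, and hence its minimal supports, the cycles. Since $K_{p,q}$ is 3-connected, it is induced by a graph automorphism (Whitney (1932)). □

We finish this section by showing that the restrictions in Theorem 4 are needed. The first example adapts the factorization trick for nonstandard dice (Gallian and Rusin (1979)).

**Example 1.** Divide 14 variables into three blocks $I_1,I_2,I_3$, each constrained to have sum $1/3$. Then $m=2$ and

$$g(\beta)=\log3+\frac13\log\prod_{k=1}^3\sum_{i\in I_k}\exp(-\beta c_i).$$

Take blockwise costs

$$\{0,1\},\ \{0,2,\dots,10\},\ \{0,12,\dots,60\}\qquad\text{or}\qquad\{0,1,2\},\ \{0,3,6\},\ \{0,9,\dots,63\}.$$

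In both cases the product is $\sum_{j=0}^{71}\exp(-\beta j)$, so the gaps agree. Both matrices are reduced. The feasible sets are the products of simplices $\Delta_1\times\Delta_5\times\Delta_5$ and $\Delta_2\times\Delta_2\times\Delta_7$, which are not even combinatorially equivalent.

The bound on the number of variables is needed for almost every matrix. The construction uses the method of types (Csiszár (1998)).

**Proposition 1.** If $P$ contains no unit vector, there are programs of arbitrarily large dimension with the same gap function as $(A,c)$.

**Proof.** Let $k\ge2$, and let $\alpha$ range over the nonnegative integer vectors in $\mathbf R^N$ with sum $k$. Put $h_k=H(1/k,1-1/k)$ and

$$q_\alpha=\frac{\|A\alpha\|^2-\sum_i\alpha_i\|A_i\|^2}{k(k-1)},\qquad\kappa_\alpha=\log\binom k\alpha+kq_\alpha-kh_k.$$

By Stirling's formula, $\kappa_\alpha/k=H(\alpha/k)+\|A\alpha/k\|^2+o(1)$ uniformly in $\alpha$. The function $H(x)+\|Ax\|^2$ is positive on the whole simplex. So for large $k$ all $\kappa_\alpha$ are positive, and we may choose positive probability vectors $\theta^\alpha$ with entropy $\kappa_\alpha$.

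Let $\hat P$ consist of the vectors $\big(1-1/k,\ (w_\alpha\theta^\alpha/k)_\alpha\big)$, where $w$ is a probability vector such that

$$x_w:=\sum_\alpha w_\alpha\alpha/k\in P,\qquad\sum_\alpha w_\alpha q_\alpha=0.$$

This is a section of a simplex by an affine subspace, so it has Karmarkar form. Take $c^Tx_w$ as the objective.

For $x\in P$, the multinomial distribution $w_\alpha=\binom k\alpha x^\alpha$ has $x_w=x$ and $\sum_\alpha w_\alpha q_\alpha=\|Ax\|^2=0$. It is therefore feasible, and it is positive when $x$ is. Hence $\hat d\ge\binom{k+N-1}{N-1}-m-2$.

By Gibbs' inequality, the entropy of a point of $\hat P$ satisfies

$$h_k+\frac1k\Big(H(w)+\sum_\alpha w_\alpha\kappa_\alpha\Big)=\frac1k\Big(H(w)+\sum_\alpha w_\alpha\log\binom k\alpha\Big)\le H(x_w),$$

with equality for multinomial $w$. Thus $\hat g=g$. □

## 4. Finitely many values of the parameter

Up to an additive constant in the objective, an $m\times N$ program is specified by $\ker A$ and the orthogonal projection of $c$ onto $L$. These data form a semialgebraic manifold $\Theta$ of dimension

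$$D=m(N-m)+d=(m+1)(N-m)-1.$$

Each equivalence class has at most $N!$ points in $\Theta$. We show that $D+1$ values of the gap suffice, and that this is optimal to within one. The dimension count follows an idea of Sontag (2002).

**Theorem 5.** (a) Fix an $m\times N$ program. For almost every positive $(t_1,\dots,t_{D+1})$, any $m\times N$ program with the same gap at these points has the same gap function.

(b) If $k<D$ and $t_1,\dots,t_k>0$, then almost every $m\times N$ program shares its gaps at these points with infinitely many pairwise inequivalent $m\times N$ programs.

(c) If two programs of any sizes have rational data, and $\min\Phi_t=\min\hat\Phi_t$ for a single rational $t>0$, then they have the same gap function.

**Proof.** (a) Consider the definable set of tuples $(\theta,t_1,\dots,t_{D+1})$ such that $\theta\in\Theta$, $\gamma_\theta\not\equiv\gamma$, and $\gamma_\theta(t_i)=\gamma(t_i)$ for all $i$. A nonzero definable analytic function on $(0,\infty)$ has finitely many zeros. So the fibers over $\Theta$ are finite, and the set has dimension at most $D$. Its projection to $\mathbf R^{D+1}$ is null.

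(b) The map $\theta\mapsto(\gamma_\theta(t_i))_{i\le k}$ is definable. The union of its finite fibers has dimension at most $k<D$ and is therefore null in $\Theta$.

(c) Choose a positive integer $h$ such that $hc$ and $h\hat c$ are integral, and put $\zeta=\exp(-\beta/h)$. By Lemma 1, $x(\beta)$ is the unique positive point of $P$ with

$$\prod_ix_i^{v_i}=\zeta^{hc^Tv}$$

for all $v$ in an integer basis of $L$. For a rational point $p\in P$, applying (3) to $p-x(\beta)$ gives

$$\exp g(\beta)=\zeta^{hc^Tp}\prod_ix_i(\beta)^{-p_i}.$$

Thus $\exp g$ and $\exp\hat g$ are semialgebraic functions of $\zeta$ defined over $\mathbf Q$. The set on which they agree is a finite union of intervals and algebraic numbers. It contains $\exp(-1/(ht))$, which is transcendental by the Hermite–Lindemann theorem. So it contains an interval, and $g=\hat g$. □

Combining Theorems 4(a) and 5(c) gives the following consequence.

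**Corollary 2.** Let $1\le m\le N-2$. For all but a fraction $O(1/M)$ of the admissible integer $m\times N$ matrices with entries in $[-M,M]$, and for every rational nonconstant objective, the single real number

$$\min_y\ \log\sum_i\exp(A_i^Ty-c_i)$$

determines $(A,c)$ up to equivalence among rational programs with at most $N$ variables.

## 5. Concluding remarks

Replacing $x_is_i=t$ by $s_i=-t\log x_i$ turns the duality gap into a complete invariant of the core of a linear program. For almost every constraint matrix the core is the whole program, whatever the objective. Any other program with the same gap is then either equivalent to it or an extended formulation with more variables.

These results concern exact values. We have not given a reconstruction procedure or a stability estimate, and Corollary 2 says nothing about the number of digits required. The set $\mathcal B$ and the number $K(m,N)$ come from cell decomposition and are not explicit. It would be useful to have a checkable condition on integer data that guarantees uniqueness, and to know whether a program can be recovered from polynomially many digits of its gap.
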